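# On Optimal Coresets for Fair Regression with Statistical Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small a coreset for linear regression with Statistical Parity (SP) constraints can be. For $n$ points in $d$ dimensions and $\ell$ possibly overlapping groups, we construct in polynomial time a coreset of size $O(\ell d\,\epsilon^{-2d/(d+1)})$. It preserves the disparity of every linear predictor, at every real threshold, within $O(\epsilon)$. It also preserves the squared loss of every group, exactly if $d\le\epsilon^{-2}$ and within $1\pm\epsilon$ otherwise. This removes all logarithms from the bound of Chhaya et al. (2022) and lowers its exponent of $1/\epsilon$. We prove that our size is optimal up to a constant for every fixed $d\ge2$ and for $d\ge\epsilon^{-\Omega(1)}$, and up to $O(\log^3(1/\epsilon))$ for all $d\ge2$. The lower bounds hold even for coresets that only preserve feasibility for one given slack.

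## 1 INTRODUCTION

Statistical parity asks that a regressor's predictions have about the same distribution in each protected group as in the population (Agarwal et al., 2019). Training under this constraint is expensive, so it is useful to replace the data by a small weighted subset, called a coreset. Chhaya et al. (2022) defined coresets for this problem. For disjoint groups, thresholds on a grid of step $\eta$, and failure probability $\delta$, their main theorem gives expected size
$$O\Big(\frac{d\log d}{\epsilon^2}+\frac{\ell}{\epsilon^2}\Big(d\log\frac2\eta+\log\frac{\ell}{\eta\delta}\Big)\Big).\tag{1}$$
Their lower bound is $(1-\epsilon)\ell d$, which does not grow with $1/\epsilon$.

Closing this gap raises two difficulties. For the upper bound, a single weight vector must control the loss and every threshold of every group, more accurately than independent sampling can. For the lower bound, the definition only asks a coreset to approximate the *feasible set*. A coreset may distort each group's distribution and choose its own slacks, so lower bounds for approximating distributions do not apply. Our contributions are the following:

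1. We give coresets of size $O(\ell d\,\epsilon^{-2d/(d+1)})$, with an absolute constant (Theorem 4). They need no grid, allow overlapping groups at no extra cost, and preserve each group's loss. The running time is polynomial in $d$ as well as $n$.
2. For fixed $d\ge2$ we show that the optimal size is $\Theta(\ell\,\epsilon^{-2d/(d+1)})$. In the plane this is $\Theta(\ell/\epsilon^{4/3})$.
3. For $d\ge\epsilon^{-\Omega(1)}$ we show that it is $\Theta(\ell d/\epsilon^2)$. In the remaining dimensions our bounds differ by a factor $O(\log^3(1/\epsilon))$ (Corollary 9).

## 2 RELATED WORK AND NOTATION

We know of no later improvement of (1). Recent regression coresets, such as those of Chhaya et al. (2026), have no fairness constraints. Xiong et al. (2023) build summaries that themselves satisfy parity, which is a different goal. Substituting the sampling bound of Li et al. (2001) into the proof of (1) removes $\eta$, but leaves $\epsilon^{-2}$ and the other logarithms.

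The exponent $2d/(d+1)$ is classical for approximating the halfspace counts of one point set in fixed dimension. The upper bound is due to Matoušek (1995), whose chaining argument we follow, and the lower bound goes back to Alexander (1990). Alon et al. (2021) obtain the same exponent for the $\gamma$-VC dimension of halfspaces.

Sparsifying by repeated fractional colorings is due to Reis and Rothvoss (2020), and Jambulapati et al. (2024) add linear constraints to this method. Li (2026) combines partial colorings with range discrepancy for $\ell_p$ embeddings in fixed dimension. Preserving the squared loss exactly through linear equations is the Carathéodory approach (Maalouf et al., 2019). Leaving very wide constraints to concentration is an idea from Lovett and Meka (2015). Our upper bound combines these tools. The main new ideas are in the lower bounds.

**General Notation and Background:** The data consist of rows $\mathbf a_i\in\mathbb R^d$, responses $b_i$, and nonempty groups $G_1,\dots,G_\ell\subseteq[n]$. We put $G_0=[n]$. For weights $\mathbf w\ge0$, we write $w(S)=\sum_{i\in S}w_i$. A *cut* is a set $S_{\mathbf x,z}=\{i:\mathbf a_i^T\mathbf x>z\}$ with $\mathbf x\in\mathbb R^d$ and $z\in\mathbb R$. The letters $c,C$ denote positive absolute constants, and $\log$ has base 2. Running times are in real arithmetic, and we treat projection onto an explicit convex set (a semidefinite program) as an exact polynomial-time step. The proofs are collected in the appendix.

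## 3 FAIR REGRESSION WITH SP CONSTRAINTS

For weights with $w(G_k)>0$ for all $k$, define
$$F^{\mathbf w}_k(S)=\frac{w(S\cap G_k)}{w(G_k)},\qquad D^{\mathbf w}_k=F^{\mathbf w}_k-F^{\mathbf w}_0,\qquad L^{\mathbf w}_k(\mathbf x)=\sum_{i\in G_k}w_i(\mathbf a_i^T\mathbf x-b_i)^2.$$
We omit the superscript for the full data, where $\mathbf w=\mathbf 1$.

The query space is $Q=\{\mathbf x:\mathbf a_i^T\mathbf x\in[0,1]\ \forall i\}$. The threshold set $Z$ is either $[0,1]$ or a finite subset of it that meets $(0,1)$. A query $\mathbf x\in Q$ is *feasible for* $(\mathbf w,\boldsymbol\zeta)$ if
$$|D_k^{\mathbf w}(S_{\mathbf x,z})|\le\zeta_k\qquad\text{for all }k\in[\ell],\ z\in Z.$$
Fair regression minimizes $L_0$ over the queries that are feasible for $(\mathbf 1,\boldsymbol\zeta)$.

### 3.1 Coreset for Fair Regression with SP Constraints

We use the definition of Chhaya et al. (2022). We write $\epsilon$ for their $O(\epsilon)$ in the second condition, which affects only constants.

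**Definition 1.** *A pair $(\mathbf w,\boldsymbol\zeta')$ is an $\epsilon$-coreset for the slacks $\boldsymbol\zeta$ if:*

1. *every query feasible for $(\mathbf 1,\boldsymbol\zeta)$ is feasible for $(\mathbf w,\boldsymbol\zeta')$;*
2. *every query feasible for $(\mathbf w,\boldsymbol\zeta')$ is feasible for $(\mathbf 1,\boldsymbol\zeta+\epsilon)$;*
3. *$L_0^{\mathbf w}(\mathbf x)\in(1\pm\epsilon)L_0(\mathbf x)$ for all $\mathbf x$.*

*Its size is the number of nonzero weights.*

### 3.2 Coreset Construction Algorithm

The algorithm works in rounds. Each round deletes a constant fraction of the remaining rows and reweights the others. It uses nets of cuts at several scales.

**Lemma 2.** *There is a constant $C_0\ge2$ with the following property. For every probability measure $\mu$ on the rows and $0<\rho<1$, there is a family of at most $(C_0/\rho)^d$ cuts such that every cut $S$ has a member $S'$ with $\mu(S\triangle S')\le\rho$. For $U\ge\max(n,2)$, a family of this size can be computed in time $\mathrm{poly}(U,(C_0/\rho)^d)$ that has the covering property with probability at least $1-U^{-5}$.*

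Suppose the current weights have $m$ nonzero entries, and index $\mathbb R^m$ by them. For $0\le k\le\ell$ and $j\ge0$, put
$$r=\frac{m}{16(\ell+1)},\qquad \mu_k(i)=F_k^{\mathbf w}(\{i\}),\qquad \rho_j=C_02^{-j}r^{-1/d}.$$
Call row $i$ *heavy* if $\mu_k(i)>1/r$ for some $k$. Let $\mathcal N_{k,j}$ be the net for $(\mu_k,\rho_j)$, or $\{\emptyset\}$ if $\rho_j\ge1$. We will always have $r\ge1$, so $|\mathcal N_{k,j}|\le r2^{jd}$.

For $j\ge1$ and $S\in\mathcal N_{k,j}$, let $S'$ be a nearest member of $\mathcal N_{k,j-1}$. The *level-$j$ link* of $S$ is the vector with entries $\mu_k(i)(\mathbb 1_S(i)-\mathbb 1_{S'}(i))$, with the heavy entries replaced by zero.

Let $\mathbf v_i=(\mathbf a_i,-b_i)$ and $\mathbf V_k=\sum_{i\in G_k}w_i\mathbf v_i\mathbf v_i^T$. Let $\mathbf M_i$ be the block diagonal matrix with blocks $\mathbb 1_{G_k}(i)\,w_i\mathbf V_k^{+/2}\mathbf v_i\mathbf v_i^T\mathbf V_k^{+/2}$ for $0\le k\le\ell$. Here $\mathbf V^{+/2}$ is the square root of the pseudoinverse.

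The subspace $E\subseteq\mathbb R^m$ is given by:

- (E1) $y_i=0$ for every heavy row $i$;
- (E2) $\sum_{i\in S}\mu_k(i)y_i=0$ for all $k$ and $S\in\mathcal N_{k,0}\cup\{[n]\}$;
- (E3) if $d\le\epsilon^{-2}$, then $\sum_iy_i\mathbf M_i=0$.

With $U=n/\delta$ and $J=\lfloor(\log U)/d\rfloor$, the convex set $K\subseteq\mathbb R^m$ is given by:

- (K1) $|\langle\mathbf u,\mathbf y\rangle|\le\sqrt{6jd}\,\|\mathbf u\|_2$ for every link $\mathbf u$ of level $j\le J$;
- (K2) if $d>\epsilon^{-2}$, then $\|\sum_iy_i\mathbf M_i\|_{\rm op}\le C\sqrt{(\ell+1)(d+1)/m}$.

> **In:** Rows, responses, groups, parameters $\epsilon,\delta$
> **Out:** Weights $\mathbf w$
>
> Set $\mathbf w=\mathbf 1$ and $m_*=C_1(\ell+1)(d/\epsilon^2)^{d/(d+1)}$.
> **while** $\mathbf w$ has $m>m_*$ nonzero entries **do**
> 1. Compute the nets of levels $0,\dots,J$, and form $E$ and $K$.
> 2. Draw $\mathbf g\sim N(0,\mathbf I_m)$ and let $\mathbf y$ be its closest point in $K\cap E\cap[-\theta,\theta]^m$. Repeat until at least $\beta m$ coordinates equal $\pm\theta$.
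> 3. Set $w_i\leftarrow w_i(1\pm y_i/\theta)$ for all $i$, using the common sign that creates more zeros.
>
> Return $\mathbf w$.

**Algorithm 1:** Coreset for Fair Regression. The absolute constants $\beta,\theta$ come from Lemma 11, and $C_1$ is large.

#### 3.2.1 Analysis of Algorithm

We first bound the change made by one round.

**Lemma 3.** *In each round, a draw is accepted with probability at least $1/2$. The update deletes at least $\beta m/2$ rows and preserves every $w(G_k)$. It preserves every $L^{\mathbf w}_k$ if $d\le\epsilon^{-2}$, and otherwise changes it by a factor $1\pm O(\sqrt{\ell d/m})$. If the computed nets have the covering property, then with probability at least $1-mU^{-3}/2$, every $F_k^{\mathbf w}(S)$, for every cut $S$, changes by*
$$O\big(\sqrt d\;r^{-(d+1)/(2d)}\big).$$

These errors form geometric series over the rounds, which gives our main theorem.

**Theorem 4.** *Let $\epsilon,\delta\in(0,1)$, and let the groups be arbitrary. In expected time $\mathrm{poly}(n,d,\ell,1/\delta)$, Algorithm 1 returns nonnegative weights with*
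$$O\big(\ell d\,\epsilon^{-2d/(d+1)}\big)$$
*nonzero entries. With probability at least $1-\delta$, the following hold for all $0\le k\le\ell$, $\mathbf x\in\mathbb R^d$ and $z\in\mathbb R$:*

1. *$w(G_k)=|G_k|$;*
2. *$|F_k^{\mathbf w}(S_{\mathbf x,z})-F_k(S_{\mathbf x,z})|\le\epsilon$;*
3. *$L_k^{\mathbf w}(\mathbf x)\in(1\pm\epsilon)L_k(\mathbf x)$, and $L_k^{\mathbf w}(\mathbf x)=L_k(\mathbf x)$ if $d\le\epsilon^{-2}$.*

The same weights therefore serve all slacks and all threshold sets.

**Corollary 5.** *On this event, $(\mathbf w,\boldsymbol\zeta+2\epsilon)$ is a $4\epsilon$-coreset for every $\boldsymbol\zeta$ and $Z$. Let $\tilde{\mathbf x}$ be optimal for the coreset, and let $\mathbf x$ be feasible for $(\mathbf 1,\boldsymbol\zeta)$. Then $\tilde{\mathbf x}$ is feasible for $(\mathbf 1,\boldsymbol\zeta+4\epsilon)$, and $L_0(\tilde{\mathbf x})\le\frac{1+\epsilon}{1-\epsilon}L_0(\mathbf x)$. If $d\le\epsilon^{-2}$, then $L_0(\tilde{\mathbf x})\le L_0(\mathbf x)$.*

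If only Definition 1 is needed, with constant success probability, a preliminary sampling step reduces the time to $\tilde O(nd+\sum_k|G_k|)+\mathrm{poly}(d,\ell,1/\epsilon,\log n)$. See Appendix B.5.

## 4 LOWER BOUNDS FOR FAIR REGRESSION

The next theorem uses only the two feasibility conditions, so it holds for every loss function. The coreset may depend on the slack and may choose $\boldsymbol\zeta'$ freely.

**Theorem 6.** *There are absolute constants $c,\epsilon_0>0$ such that the following holds for all $d,\ell\ge2$, $0<\epsilon\le\epsilon_0$ and $Z$ as above. For each bound below, there is a dataset with $\ell$ disjoint groups and a common slack on which every pair satisfying conditions 1 and 2 of Definition 1 has at least that size:*
$$\text{(a)}\ \ \frac{c\,\ell\,\epsilon^{-2d/(d+1)}}{\min\{d,\log(1/\epsilon)\}};\qquad\qquad\text{(b)}\ \ \frac{c\,\ell d\,\epsilon^{-2}}{1+\log(1/\epsilon)/\log d}\quad\text{if }d\ge\log^2(1/\epsilon).$$

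Each part rests on a geometric lemma. For $\mathbf t,\mathbf p\in\mathbb R^d$, put $\lambda_{\mathbf t}(\mathbf p)=p_d-\sum_{i<d}t_ip_i-t_d$ and $H_{\mathbf t}=\{\lambda_{\mathbf t}>0\}$.

**Lemma 7.** *Let $d\ge2$, and let $T\subseteq\{0,\dots,M-1\}^d$ have $N\ge1$ elements. There are a set $P\subset\mathbb R^d$ of at most $6N$ points, a measure $\nu$ on $P$ of mass at most 6, and a linear map $\mathbf g\mapsto f_{\mathbf g}$ from $\mathbb R^T$ to signed measures on $P$ of total mass zero, such that:*

1. *$f_{\mathbf g}(H_{\mathbf t})=\gamma g_{\mathbf t}$ for all $\mathbf t\in T$, where $\gamma=c/\sqrt{dMN}$;*
2. *for standard Gaussian $\mathbf g$, with probability at least $0.98^N/2$, both $|f_{\mathbf g}|\le\nu$ pointwise and $|f_{\mathbf g}(H)|\le C_2\sqrt{d/N}$ for all halfspaces $H$;*
3. *no $\lambda_{\mathbf t}$ with $\mathbf t\in T$ vanishes at a point of $P$, and the first coordinates of these points are distinct and differ from $0,\pm1$.*

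**Lemma 8.** *Let $\epsilon\le\epsilon_0$ and $d\ge\log^2(1/\epsilon)$. There are*
$$N\ge\frac{c\,d\,\epsilon^{-2}}{1+\log(1/\epsilon)/\log d}$$
*points $\mathbf p_i\in\mathbb R^{d-4}$ and a finite set $X=-X\subset\mathbb R^{d-4}$, with sign vectors $\mathbf s(\mathbf x)=(\operatorname{sign}\langle\mathbf p_i,\mathbf x\rangle)_i\in\{\pm1\}^N$, that have the following property. For every $\mathbf y\in\mathbb R^N$ with at most $N/2$ nonzero entries, some $\mathbf x\in X$ satisfies*
$$\langle\mathbf 1,\mathbf s(\mathbf x)\rangle\ge9\epsilon N\quad\text{and}\quad\langle\mathbf y,\mathbf s(\mathbf x)\rangle\le0.$$

Lemma 7 lets each group store $N$ signs. Feasibility, however, only reveals a maximum over all groups and thresholds. We therefore add points on three parallel lines, so that a *probe* query attains this maximum at one chosen group and cut. Next to each probe lies an always feasible *decoy* query, which orders the data in the same way except for one transposition. The decoy forces every coreset to decide the probe at that one cut. This is what lets us count the possible behaviors of small coresets without losing a logarithm.

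**Corollary 9.** *For $d,\ell\ge2$ and $\epsilon\le\epsilon_0$, the worst-case size of a smallest $\epsilon$-coreset is:*

- *$\Theta_d(\ell\,\epsilon^{-2d/(d+1)})$ for fixed $d$;*
- *$\Theta_a(\ell d/\epsilon^2)$ if $d\ge\epsilon^{-a}$ for a fixed $a>0$;*
- *always within a factor $O(\log^3(1/\epsilon))$ of $\ell d\,\epsilon^{-2d/(d+1)}$.*

## 5 CONCLUSION

We have determined the size of coresets for regression with SP constraints in fixed dimension and in dimension $\epsilon^{-\Omega(1)}$. In both cases the fairness constraints alone dictate the size, and the losses can be preserved at no extra cost. We have not closed the $O(\log^3(1/\epsilon))$ gap in intermediate dimensions. Our results are theoretical, and a practical implementation of Algorithm 1 is left for future work.

# Supplementary Material

## A APPENDIX

Besides textbook inequalities (Gaussian concentration, Dudley, Urysohn, Bernstein), we use the following published results.

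**Theorem 10.** *Let $\mathbf g$ be a standard Gaussian vector.*

1. *(Šidák, 1967; the Šidák–Khatri inequality.) If $K$ is symmetric and convex and $B$ is a symmetric slab, then $\Pr[\mathbf g\in K\cap B]\ge\Pr[\mathbf g\in K]\Pr[\mathbf g\in B]$.*
2. *(Jambulapati et al., 2024, Section 4, building on Reis and Rothvoss, 2020.) If $\mathbf M_1,\dots,\mathbf M_m\succeq0$ have order $D\le m$ and $\sum_i\mathbf M_i\preceq\mathbf I$, then $\Pr[\|\sum_ig_i\mathbf M_i\|_{\rm op}\le C\sqrt{D/m}]\ge e^{-Cm}$.*
3. *(Haussler, 1995, in the form of Mustafa, 2016.) Suppose a set system has VC dimension at most $D$, and any two of its sets differ on more than a $\rho$ fraction of the points. Then its size is at most twice its largest number of traces on at most $\lceil4D/\rho\rceil$ points.*
4. *(Batson et al., 2012.) For $\mathbf V=\sum_i\mathbf v_i\mathbf v_i^T$ with $\mathbf v_i\in\mathbb R^N$, there are $\alpha_i\ge0$, at most $4N$ of them nonzero, with $\mathbf V\preceq\sum_i\alpha_i\mathbf v_i\mathbf v_i^T\preceq9\mathbf V$.*
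5. *(Warren, 1968; Alon, 1995.) Any $q\ge v$ polynomials of degree at most $D$ in $v$ real variables have at most $(8eDq/v)^v$ sign patterns in $\{-,0,+\}^q$.*

Halfspaces in $\mathbb R^d$ have VC dimension $d+1$ and at most $2(et/d)^d$ traces on $t\ge d$ points. A finitely supported probability measure can be approximated by repeating points. Hence part 3 gives, for any such measure and $0<\rho\le1$:
$$\text{a family of halfspaces at pairwise distance more than }\rho\text{ has at most }(C/\rho)^d\text{ members.}\tag{2}$$

The next lemma is due to Rothvoss (2017) and Reis and Rothvoss (2023). We recall the argument because we need it in exactly this form.

**Lemma 11.** *For every $\alpha>0$ there are $\beta,\theta>0$ such that the following holds for all large $m$. Let $K\subseteq\mathbb R^m$ be closed, symmetric and convex with $\Pr[\mathbf g\in K]\ge e^{-\alpha m}$, and let $E$ be a subspace of dimension at least $m/2$. With probability at least $1/2$, the point of $K\cap E\cap[-\theta,\theta]^m$ closest to $\mathbf g$ has at least $\beta m$ coordinates equal to $\pm\theta$.*

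*Proof.* For $|I|\le\beta m$, let $K_I=\{\mathbf y\in K\cap E:|y_i|\le\theta\ \forall i\in I\}$. Assume $\theta\le1$ and $\beta\ln(2/\theta)\le1$. Among parallel sections of a symmetric convex set, the central one has the largest Gaussian measure. So by Theorem 10(1), $K_I$ has Gaussian measure at least $e^{-(\alpha+1)m}$ within $E$.

At least half of this measure lies in the ball of radius $R\sqrt m$, for some $R=R(\alpha)\ge1$. By Urysohn's inequality, the maximum of $\langle\mathbf g,\mathbf y\rangle$ over that part of $K_I$ has mean at least $2bm$, for some $b=b(\alpha)\in(0,1)$. It is therefore at least $bm$, except with probability $e^{-b^2m/(2R^2)}$.

Put $\theta=b^2/(4R^2)$ and take $\beta$ small. With probability at least $1/2$, the last bound holds for all $I$, and also $\|\mathbf g\|_1\le m$. Scaling the maximizer by $b/R^2$ then gives a point of $K_I$ with $\|\mathbf g\|_2^2-\|\mathbf g-\mathbf y\|_2^2\ge4\theta m$. On $[-\theta,\theta]^m$ this quantity is at most $2\theta m$. If the closest point had a set $I$ of at most $\beta m$ tight coordinates, it would also be the closest point of $K_I$, a contradiction. □

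## B PROOFS FOR THE CORESET CONSTRUCTION

### B.1 Proof of Lemma 2

Existence follows from (2) by taking a maximal separated family.

To compute a net, draw $t=\lceil C(d\log(2/\rho)+\log U)/\rho\rceil$ rows from $\mu$. Symmetric differences of halfspaces have VC dimension $O(d)$. By the $\epsilon$-net theorem (Haussler and Welzl, 1987; Li et al., 2001), with probability at least $1-U^{-5}$, any two cuts that agree on the sample are within distance $\rho/2$.

The sample has at most $2(et/d)^d\le(C/\rho^2)^dU^2$ traces. Enumerate them, with one cut for each, by inserting the sample points one at a time and testing both extensions by linear programming. Then greedily keep a maximal subfamily with pairwise distances above $\rho/2$. It covers at radius $\rho$, and (2) bounds its size. □

### B.2 Proof of Lemma 3

*Dimension of $E$.* Each $\mu_k$ makes at most $r$ rows heavy, so (E1) has at most $m/16$ equations. (E2) has at most $(\ell+1)(r+1)\le m/8$. (E3) has at most $3(\ell+1)d^2$. When it is imposed, $(d/\epsilon^2)^{d/(d+1)}\ge d^{2d/(d+1)}\ge d^2/4$, so this number is at most $m/4$ for $C_1\ge48$. Hence $\dim E\ge m/2$.

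*Measure of $K$.* There are at most $2^{jd}m/16$ links of level $j$. Each of their slabs has Gaussian measure at least $1-e^{-3jd}\ge\exp(-2e^{-3jd})$. Since $2e^{-3}<1/8$, the product of these measures is at least $e^{-m}$. Also $\sum_i\mathbf M_i\preceq\mathbf I$, and these matrices have order $(\ell+1)(d+1)\le m$. Theorem 10(1,2) now gives $\Pr[\mathbf g\in K]\ge e^{-\alpha m}$ with an absolute $\alpha$.

By Lemma 11, a draw is accepted with probability at least $1/2$. The new weights are nonnegative, at least $\beta m/2$ of them vanish, and (E2) preserves each $w(G_k)$.

*Loss.* We have $L_k^{\mathbf w}(\mathbf x)=(\mathbf x,1)^T\mathbf V_k(\mathbf x,1)$. The change in $\mathbf V_k$ has its range inside that of $\mathbf V_k$. After conjugation by $\mathbf V_k^{+/2}$, it equals the $k$th block of $\pm\theta^{-1}\sum_iy_i\mathbf M_i$. The claim follows from (E3) or (K2).

*Cuts.* For the analysis only, fix nets of all levels $j>J$ before $\mathbf g$ is drawn. Projection onto a symmetric convex set is odd and 1-Lipschitz. So for a fixed link $\mathbf u$, the variable $\langle\mathbf u,\mathbf y\rangle$ has mean zero and is a $\|\mathbf u\|_2$-Lipschitz function of $\mathbf g$. A level-$j$ link thus violates the inequality in (K1) with probability at most $2e^{-3jd}$. The total over $j>J$ is at most
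$$\frac m8\sum_{j>J}8^{-jd}\le\frac m7U^{-3}.$$
Conditioning on acceptance at most doubles this.

Suppose, then, that all links satisfy the inequality. Heavy entries were removed, so a level-$j$ link has $\|\mathbf u\|_2^2\le\rho_{j-1}/r$. Any cut $S$ agrees, on the support of $\mu_k$, with a member of $\mathcal N_{k,j}$ once $j$ is large. Follow the links from that member down to level 0, and use (E1) and (E2):
$$\Big|\sum_{i\in S}\mu_k(i)y_i\Big|\le\sum_{j\ge1}\sqrt{6jd\,\rho_{j-1}/r}=O\big(\sqrt d\,r^{-(d+1)/(2d)}\big).$$
The left side is $\theta$ times the absolute change in $F_k^{\mathbf w}(S)$. □

### B.3 Proof of Theorem 4

The output has at most $m_*=O(\ell d\,\epsilon^{-2d/(d+1)})$ nonzero entries. In every round $m>m_*$, and $m$ shrinks by a factor of at least $1-\beta/2$. By Lemma 3, the total change in any $F_k^{\mathbf w}(S)$ is
$$O\Big(\sqrt d\,\big(m_*/(\ell+1)\big)^{-(d+1)/(2d)}\Big)=O(\epsilon/\sqrt{C_1}).$$
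If $d>\epsilon^{-2}$, then $(d/\epsilon^2)^{1/(d+1)}\le4$, so $m_*\ge C_1\ell d/(4\epsilon^2)$. The relative loss errors then also sum to $O(\epsilon/\sqrt{C_1})$. A large $C_1$ gives all three properties.

If any round is run, then $\ell+1\le n$. There are at most $n$ rounds and $U^3$ computed nets, so the failure probability is at most $U^{-2}+n^2U^{-3}/2\le\delta$. Every computed net has $(C_0/\rho_j)^d=r2^{jd}\le U^2$, so the expected time is polynomial. □

### B.4 Proof of Corollary 5

Property 2 gives $|D_k^{\mathbf w}-D_k|\le2\epsilon$ on every cut, which yields both feasibility conditions. In particular, $\mathbf x$ is feasible for the coreset, so $L_0^{\mathbf w}(\tilde{\mathbf x})\le L_0^{\mathbf w}(\mathbf x)$. Now apply property 3 to both sides. □

### B.5 Preliminary Sampling

Compute constant-factor overestimates $\tau_i$ of the leverage scores of the $\mathbf v_i$ in time $\tilde O(nd)+\mathrm{poly}(d,\log n)$ (Drineas et al., 2012). Keep row $i$ independently, with weight $1/p_i$, with probability
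$$p_i=\min\Big\{1,\ C\epsilon^{-2}\log(2nd\ell)\Big(\tau_i+\max_{k\ge0:\,i\in G_k}\frac d{|G_k|}\Big)\Big\}.$$
The expected sample size is $O(\ell d\epsilon^{-2}\log(2nd\ell))$. The matrix Chernoff bound preserves $L_0$ within $1\pm\epsilon$. Bernstein's inequality, with a union bound over the groups and at most $(n+1)^{d+1}$ cuts, preserves every $F_k(S)$ within $O(\epsilon)$. Algorithm 1 and its analysis work from any initial weights, so we run it on the sample and rescale $\epsilon$.

## C PROOFS FOR THE LOWER BOUNDS

### C.1 Proof of Lemma 7

We begin with an eigenvalue bound of the kind proved by Alexander (1990) and Ball (1992). Let $R=M\sqrt d$ and $\hat{\mathbf t}=(\mathbf t,R)/\|(\mathbf t,R)\|_2$. For a standard Gaussian $\mathbf u\in\mathbb R^{d+1}$, put $\mathbf p=(u_1,\dots,u_{d-1},-Ru_{d+1})/u_d$. Then $\lambda_{\mathbf t}(\mathbf p)=-\langle\mathbf u,(\mathbf t,R)\rangle/u_d$. Hence $\mathbf s(\mathbf p)=(\operatorname{sign}\lambda_{\mathbf t}(\mathbf p))_{\mathbf t\in T}$ satisfies
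$$\mathbb E[s_{\mathbf t}s_{\mathbf t'}]=\frac2\pi\arcsin\langle\hat{\mathbf t},\hat{\mathbf t}'\rangle=\sum_{j\text{ odd}}\alpha_j\langle\hat{\mathbf t},\hat{\mathbf t}'\rangle^j,\qquad\alpha_j\ge cj^{-3/2}.$$

The vectors $\hat{\mathbf t}$ lie within angle $\pi/4$ of the pole. On this cap, central projection to the plane at height $R$ is $2R$-Lipschitz with respect to angle. Since $\cos\psi\le e^{-\psi^2/2}$ on $[0,\pi/2]$, we get
$$0\le\langle\hat{\mathbf t},\hat{\mathbf t}'\rangle\le\exp\big(-\|\mathbf t-\mathbf t'\|_2^2/(8R^2)\big).$$
Each matrix $(\langle\hat{\mathbf t},\hat{\mathbf t}'\rangle^j)$ is positive semidefinite with unit diagonal. For $j\ge8R^2\ln(12d)$, its off-diagonal row sums are at most
$$\Big(\sum_{i\in\mathbb Z}(12d)^{-i^2}\Big)^d-1\le\Big(1+\frac1{4d}\Big)^d-1<\frac12.$$
Summing over these $j$ gives $\mathbb E[\mathbf s\mathbf s^T]\succeq\frac c{Md}\mathbf I$.

Apply Theorem 10(4) to this finite mixture of sign patterns. By comparing traces, the new total weight is at most 9. After normalizing, we obtain a probability measure $\mu$ on at most $4N$ points with
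$$\mathbf B:=\mathbb E_\mu[\mathbf s\mathbf s^T]\succeq b\,\mathbf I,\qquad b=c'/(Md).$$
Define $f^0_{\mathbf g}(\mathbf p)=\sqrt{b/N}\,\mu(\mathbf p)\langle\mathbf s(\mathbf p),\mathbf B^{-1}\mathbf g\rangle$. Then $\sum_{\mathbf p}f^0_{\mathbf g}(\mathbf p)\mathbf s(\mathbf p)=\sqrt{b/N}\,\mathbf g$.

Add one point that lies in every $H_{\mathbf t}$ and one that lies in none. Give each of them minus half the total mass of $f^0_{\mathbf g}$. The resulting $f_{\mathbf g}$ has total mass zero and satisfies property 1 with $\gamma=\frac12\sqrt{b/N}$. Each point may be chosen anywhere in an open cell of the arrangement, which gives property 3.

The coordinates of $\mathbf B^{-1/2}\mathbf s$ are orthonormal in $L^2(\mu)$. By Bessel's inequality, $f^0_{\mathbf g}(H)-f^0_{\mathbf g}(H')$ has variance at most $\mu(H\triangle H')/N$. Dudley's inequality and (2) give $\mathbb E\sup_H|f^0_{\mathbf g}(H)|\le C\sqrt{d/N}$. The two added points at most double this supremum. So the halfspace bound in property 2 holds with probability at least $1/2$, and it defines a symmetric convex set of vectors $\mathbf g$.

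By Cauchy–Schwarz, the standard deviations of the $f^0_{\mathbf g}(\mathbf p)$ sum to at most $\sqrt{b\operatorname{tr}(\mathbf B^{-1})/N}\le1$. Let $\nu(\mathbf p)$ be three times the standard deviation of $f_{\mathbf g}(\mathbf p)$, so that $\nu(P)\le6$. Each condition $|f_{\mathbf g}(\mathbf p)|\le\nu(\mathbf p)$ is a slab of measure at least $0.997$. Theorem 10(1) gives probability at least $0.997^{6N}/2\ge0.98^N/2$. □

### C.2 Proof of Theorem 6(a)

*Parameters.* We may assume $d\le\log(1/\epsilon)$. For larger $d$, pad the instance for $d'=\lfloor\log(1/\epsilon)\rfloor$ with zero coordinates, and note that $\epsilon^{-2d'/(d'+1)}\ge\epsilon^{-2}/4$.

Put $N=\lfloor c_1\epsilon^{-2d/(d+1)}/d\rfloor$ and $M=\lceil N^{1/d}\rceil$, and apply Lemma 7 to any $T$ of size $N$. Let
$$\kappa=3C_2\sqrt{d/N},\qquad W=\nu(P)+3(3M+1)\kappa.$$
For $\epsilon_0$ small in terms of $c_1$, we have $N\ge2^d$. Then $M\sqrt{d/N}\le2\sqrt d\,2^{1-d/2}$, so $W$ is bounded independently of $c_1$. Also $dMN\le2c_1\epsilon^{-2}$. A small $c_1$ therefore ensures
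$$\gamma>4W\epsilon.\tag{3}$$

*Ground set.* We use small parameters $\tau,\omega,\xi>0$, chosen in the following order.

- Take $\tau_0$ with $120M\tau_0\le1$ and $2\tau_0|p_1|<1$ on $P$.
- Take $\omega\le\tau_0/(10\ell)$ with $\omega\ell|p_1|<|\lambda_{\mathbf t}(\mathbf p)|$ for all $\mathbf p\in P$ and $\mathbf t\in T$.
- We choose $\tau\in[\tau_0,2\tau_0]$ and then $\xi<1/6$ below.

Group $\ell$ is the *reference* group. An *atom* is a location with a group label. Every group has an atom at each point of $P$.

For $\sigma\in\{-1,0,1\}$, *column* $\sigma$ is the line $p_1=\sigma$, $p_2=\dots=p_{d-1}=0$, on which we call $p_d$ the height. For every integer $i\in[-M,2M]$, we place atoms at these heights:

| Column | Reference group | Group $j<\ell$ |
|---|---|---|
| $\sigma=0$ | $i$ | $i+1/4$ |
| $\sigma=\pm1$ | $i-1/4$ | $i+\omega(\sigma j+1/3)$ |

A hyperplane *splits* a column for group $j$ if, for some $i$, the group-$j$ atom is strictly above it and the reference atom is not. Above the hyperplane, the column then has one more group-$j$ atom than reference atoms. Otherwise the two numbers are equal.

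*Scores.* For $\mathbf t\in T$ and $s\in[0,\ell]$, define
$$\phi_{\mathbf t,s}(\mathbf p)=\frac{\lambda_{\mathbf t}(\mathbf p)-\omega sp_1}{1+\tau p_1}.$$
The level set $\{\phi_{\mathbf t,s}>z\}$ consists of the atoms above a hyperplane. This hyperplane meets column $\sigma$ at height $t_d+\sigma t_1+z+\sigma\psi$, where $\psi=\omega s+\tau z$. For $k<\ell$, the *probe* score of $(k,\mathbf t)$ has $s=k+1/3-\xi$, and the *decoy* score has $s=k+1/3+\xi$.

**Claim 1.** *No level of a decoy score splits all three columns for any group.*

Suppose a level $z$ does so for group $j$. The middle column forces $|z|\le3M$, and forces the fractional part $z'$ of $z$ to be below $1/4$. Then $|\psi|\le1/10$, so the outer columns force
$$z'+\sigma\psi<\omega(\sigma j+1/3)\qquad(\sigma=\pm1).\tag{4}$$
Thus $z'<\omega/3$ and $|\psi-\omega j|<\omega/3$. It follows that $|\tau z|<2\omega\ell\le\tau/5$, and so $z=z'$. But now $\psi/\omega=s+\tau z/\omega$ lies strictly between $k+1/3$ and $k+2/3$. This contradicts $|\psi/\omega-j|<1/3$.

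**Claim 2.** *For suitable $\tau$ and $\xi$, the following holds for every $(k,\mathbf t)$. Let $S_{k,\mathbf t}$ be the set where the probe score is positive.*

1. *It meets $P$ in $H_{\mathbf t}\cap P$. Its hyperplane splits all three columns for group $k$, and for no other group.*
2. *Every other level set of the probe score is a level set of the decoy score.*
3. *There are a group-$k$ atom $v\in S_{k,\mathbf t}$ and a reference atom $o\notin S_{k,\mathbf t}$ such that $S_{k,\mathbf t}\setminus\{v\}$ and $S_{k,\mathbf t}\cup\{o\}$ are level sets of the decoy score.*

Part 1 follows from the choice of $\omega$ and from (4), which at $z=0$ says exactly that $|s-j|<1/3$.

For the rest, take $s=k+1/3$. The numerator of the score vanishes at exactly two atoms. These are the reference atom $o$ at height $t_d$ in column 0, and the group-$k$ atom $v$ with $i=t_d+t_1$ in column 1.

Distinct locations with equal first coordinates lie in one column, so they have different scores. Two locations with different first coordinates tie for at most one value of $\tau$, unless both numerators vanish. Choose $\tau$ to avoid these finitely many values over all $(k,\mathbf t)$. Then $v$ and $o$ are the only distinct locations that tie. For small $\xi$, the probe and decoy orders differ only by transposing these two adjacent atoms, with $v$ higher in the probe. This proves parts 2 and 3.

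*Rows and queries.* Put $\mathbf q=\mathbf p/(1+\tau p_1)$. Since $1/(1+\tau p_1)=1-\tau q_1$, each score has the form $\langle\mathbf u,\mathbf q\rangle-t_d$ with $u_d=1$. Fix $z_0\in Z\cap(0,1)$. Represent the location $\mathbf p$ by the row $\mathbf a=\mathbf e_d+\rho\mathbf q$, and the level $z$ of a score by the query
$$\mathbf x=\frac{z_0\,\mathbf u}{1+\rho(t_d+z)}.$$
For each $(k,\mathbf t)$, take one probe query, at level 0, and one decoy query for each level set of the decoy score. These are finitely many queries, so all lie in $Q$ when $\rho>0$ is small. The prediction $\mathbf a^T\mathbf x$ increases with the score, and it exceeds $z_0$ exactly when the score exceeds $z$. All responses are zero.

*Datasets.* Let $\mathbf g_1,\dots,\mathbf g_{\ell-1}$ be independent standard Gaussian vectors, each conditioned on the event in Lemma 7(2). Give every column atom mass $\kappa$. On $P$, give the reference group the measure $\nu$, and give group $j$ the measure $\nu+f_{\mathbf g_j}\ge0$. Every group has mass $W$, and each level set $S$ satisfies
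$$W\big(F_j(S)-F_\ell(S)\big)=f_{\mathbf g_j}(S)+\kappa\cdot\#\{\text{columns split for }j\},\qquad|f_{\mathbf g_j}(S)|\le\kappa/3.$$
Set every slack to $\zeta=3\kappa/W$. By the two claims, $|F_j-F_\ell|\le7\kappa/(3W)<\zeta$ on all level sets of probes and decoys, with the exception of
$$F_k(S_{k,\mathbf t})-F_\ell(S_{k,\mathbf t})=\zeta+\gamma g_{k,\mathbf t}/W>0.$$

Approximate the masses by rationals and realize them by repeated rows. Repeat the reference group so often that $F_0$ is as close to $F_\ell$ as we wish. All the comparisons we need are strict, by (3). So we obtain an unweighted dataset in which:

- every decoy query is feasible;
- probe $(k,\mathbf t)$ is feasible if $g_{k,\mathbf t}\le-1/4$;
- probe $(k,\mathbf t)$ is infeasible, even with slack $\zeta+\epsilon$, if $g_{k,\mathbf t}\ge1/4$.

*Counting.* The atoms and queries do not depend on the $\mathbf g_j$. There are $N'=(\ell-1)N$ probes and $O(N')$ atoms. Let $m=\lfloor c_2N'\rfloor$. A coreset represents every group, so there is nothing to prove if $m<\ell$.

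Call a pair $(\mathbf w,\boldsymbol\zeta')$ on the atoms *admissible* if it has size at most $m$, represents every group, and makes all decoy queries feasible. Its *pattern* is its set of feasible probes. After identical rows are merged, any coreset of size at most $m$ for one of our datasets is admissible.

By Claim 2(2), an admissible pair can reject probe $(k,\mathbf t)$ only at the cut $S=S_{k,\mathbf t}$. For $j\notin\{k,\ell\}$, the value $F^{\mathbf w}_j$ is constant along the chain $S\setminus\{v\}\subset S\subset S\cup\{o\}$, while $F_0^{\mathbf w}$ is nondecreasing. So $D_j^{\mathbf w}(S)$ lies between two values that satisfy the constraint, by Claim 2(3). The probe is therefore feasible exactly when
$$\big|w(S\cap G_j)w(G_0)-w(S)w(G_j)\big|\le\zeta'_j\,w(G_j)w(G_0)\qquad\text{for }j\in\{k,\ell\}.$$
For a fixed set of $m$ atoms containing the support, the pattern is thus determined by the signs of $4N'$ polynomials of degree at most 3 in at most $2m$ variables. There are at most $(CN'/m)^m$ such sets. By Theorem 10(5), the number of patterns is at most $(CN'/m)^{3m}$, which is below $1.25^{N'}$ for small $c_2$.

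A fixed pattern can belong to a coreset only if $g_{k,\mathbf t}<1/4$ for its feasible probes and $g_{k,\mathbf t}>-1/4$ for the others. Before conditioning, this has probability at most $0.6^N$ for each $k$. After conditioning, it has probability at most $2(0.6/0.98)^N\le0.8^N$, since $N\ge4$. By independence and a union bound, a coreset of size at most $m$ exists with probability less than $1.25^{N'}0.8^{N'}=1$. Some dataset therefore requires size more than $c_2(\ell-1)N$. □

### C.3 Proof of Lemma 8

For small $\epsilon_0$, the dimension $d$ exceeds any given constant. Let $h$ be the least odd integer that is at least $26\log(1/\epsilon)/\log d$. Put
$$q=\lfloor d^{1/4}\rfloor,\qquad R=\lceil C_3\sqrt h\rceil,\qquad B=\lfloor d/(4R)\rfloor,\qquad n_0=\lfloor c_3/(h\epsilon^2)\rfloor.$$
Since $h=O(\sqrt d/\log d)$, we have $Rhq=o(d)$, and hence $hq\le B$.

A word of $[q]^h$ agrees with at most $2^hq^{2h/3}$ words in $h/3$ or more positions. Also $(q^{1/3}/2)^h\ge d^{h/13}\ge\epsilon^{-2}$. So we can greedily choose a set $\mathcal C$ of $n_0$ words, any two of which agree in fewer than $h/3$ positions.

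*One module.* For $i\in[B]$ and $\mathbf c\in\mathcal C$, take the point $\sigma_{i,\mathbf c}(\mathbf 1_{\mathbf c},\mathbf e_i)\in\mathbb R^{h\times q}\times\mathbb R^B$. Here $\mathbf 1_{\mathbf c}$ has ones at the positions $(j,c_j)$, and $\sigma_{i,\mathbf c}$ is a sign. The queries are $\mathbf x=(\mathbf v,\mathbf u)$ with $\mathbf v\in\{\pm1\}^{h\times q}$ and $\mathbf u\in\{0,\pm2h\}^B$. The sign of the inner product is $\sigma_{i,\mathbf c}\mathrm{Maj}_j(v_{j,c_j})$ if $u_i=0$, and $\sigma_{i,\mathbf c}\operatorname{sign}u_i$ otherwise.

There are at most $6^B$ queries. By Hoeffding's inequality and $2\cdot6^Be^{-9B/2}<1$, we can fix the signs so that
$$|\langle\mathbf 1,\mathbf s(\mathbf x)\rangle|\le3B\sqrt{n_0}\quad\text{for all queries }\mathbf x.\tag{5}$$

We next prove the following correlation bound, which is the type of property measured by the $\gamma$-VC dimension of Alon et al. (2021):
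$$\max_{\mathbf x}\langle\mathbf y,\mathbf s(\mathbf x)\rangle\ge\gamma\|\mathbf y\|_1\quad\text{for all }\mathbf y,\qquad\gamma=c/\sqrt{hn_0}.\tag{6}$$
Let $\mathbf v$ be uniform, and put $Y_i=\sum_{\mathbf c}y_{i,\mathbf c}\sigma_{i,\mathbf c}\mathrm{Maj}_j(v_{j,c_j})$. With $u_i=0$, the points with index $i$ contribute $Y_i$. With one of $u_i=\pm2h$, they contribute a nonnegative amount. Since $Y_i$ is symmetric, the maximum is at least $\frac12\sum_i\mathbb E|Y_i|$.

Multiply the $h$ rows of $\mathbf v$ by independent random signs, and average $Y_i$ against the product of these signs. This extracts the top Fourier coefficient of majority, whose absolute value is $2^{-(h-1)}\binom{h-1}{(h-1)/2}\ge c/\sqrt h$. By Jensen's inequality,
$$\mathbb E|Y_i|\ge\frac c{\sqrt h}\,\mathbb E|Y_i'|,\qquad Y_i'=\sum_{\mathbf c}y_{i,\mathbf c}\sigma_{i,\mathbf c}\prod_jv_{j,c_j}.$$
If four codewords do not form two equal pairs, then one of them differs from the other three, and it has a position where it agrees with none of them. Their term in $\mathbb EY_i'^4$ therefore vanishes. Hence $\mathbb EY_i'^4\le3(\mathbb EY_i'^2)^2$, and Hölder's inequality gives
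$$\mathbb E|Y_i'|\ge\|\mathbf y_i\|_2/\sqrt3\ge\|\mathbf y_i\|_1/\sqrt{3n_0}.$$
This proves (6).

*All modules.* Place $R$ modules on disjoint coordinates, and let $X$ be the product of their query sets. This uses at most $2RB\le d-4$ coordinates and $N=RBn_0=\Omega(d/(h\epsilon^2))$ points. Inequality (6) still holds, by summing over the modules.

Let $\mathbf y$ have at most $N/2$ nonzero entries. Consider the linear program that chooses a distribution on the queries of each module, and maximizes $\mathbb E\langle\mathbf 1,\mathbf s\rangle$ subject to $\mathbb E\langle\mathbf y,\mathbf s\rangle\le0$. It is feasible by symmetry. By duality and (6), its value is
$$\min_{\lambda\ge0}\max_{\mathbf x\in X}\langle\mathbf 1-\lambda\mathbf y,\mathbf s(\mathbf x)\rangle\ge\gamma N/2.$$

We round as in the Shapley–Folkman lemma. An optimal vertex has at most $R+1$ nonzero variables, so at most one module is randomized. In that module, choose the query in the support with the smaller inner product with $\mathbf y$. The constraint still holds. By (5), the objective drops by at most $6B\sqrt{n_0}$, which is at most $\gamma N/4$ for large $C_3$. Finally, $\gamma/4\ge9\epsilon$ for small $c_3$. □

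### C.4 Proof of Theorem 6(b)

*Dataset.* Take the points and queries of Lemma 8, scaled so that $|\langle\mathbf p_i,\mathbf x\rangle|\le1/3$. In $\mathbb R^{d-1}$, group $j<\ell$ consists of the $2N$ points $(\mathbf p_i,\pm(1,2^j),0)$ and $2N$ copies of the *top* point $(\mathbf 0,0,0,1)$. Group $\ell$ consists of very many copies of the origin.

For $k<\ell$ and $\mathbf x\in X$, the query $(k,\mathbf x)$ scores a point by its inner product with $(\mathbf x,-2^k,1,2^\ell)$. The top point has the largest score. The other points of group $j$ have scores $\langle\mathbf p_i,\mathbf x\rangle\pm(2^j-2^k)$.

Append a constant coordinate to every point, and let the prediction be $z_0+\rho\cdot\text{score}$, where $z_0\in Z\cap(0,1)$. For small $\rho>0$, all these queries lie in $Q$. If $Z$ is finite, we also take $\rho$ so small that only $z_0$ gives a nontrivial cut.

The largest value of $|F_j-F_\ell|$ is attained at $z_0$. It equals $3/4$ for $j\ne k$, and $3/4+\langle\mathbf 1,\mathbf s(\mathbf x)\rangle/(4N)$ for $j=k$. Set every slack to $\zeta=3/4+\epsilon$. Call $\mathbf x$ *biased* if $\langle\mathbf 1,\mathbf s(\mathbf x)\rangle\ge9\epsilon N$. If group $\ell$ is large enough, then for every biased $\mathbf x$, the query $(k,-\mathbf x)$ is feasible, and $(k,\mathbf x)$ is infeasible even with slack $\zeta+\epsilon$.

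*Coresets.* Fix a coreset and $k<\ell$. Let $y_i$ be the total weight of the two group-$k$ rows built from $\mathbf p_i$.

The integers $\pm(2^j-2^k)$ for $j\ne k$ are distinct and nonzero. So, in order of score, the rows fall into consecutive runs: the top point, two runs for each group $j\notin\{k,\ell\}$, the positive part of group $k$, the origin, and the negative part of group $k$. No cut passes inside the top run or the origin. Every other run belongs to one group, so each $D_j^{\mathbf w}$ is monotone along it. Feasibility is therefore decided at the boundaries between runs.

Only the two boundaries next to the origin depend on $\mathbf x$. There, each $D_j^{\mathbf w}$ is a fixed affine function of $\langle\mathbf y,\mathbf s(\mathbf x)\rangle$. Hence there is a closed interval $I\subseteq[-\|\mathbf y\|_1,\|\mathbf y\|_1]$ such that $(k,\mathbf x)$ is feasible for the coreset exactly when $\langle\mathbf y,\mathbf s(\mathbf x)\rangle\in I$.

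For every biased $\mathbf x$, we have $-\langle\mathbf y,\mathbf s(\mathbf x)\rangle\in I$ and $\langle\mathbf y,\mathbf s(\mathbf x)\rangle\notin I$. Biased queries exist by Lemma 8, so $I$ is nonempty. Let $a$ be its midpoint. Comparing distances to $a$ shows that
$$\langle-a\mathbf y,\mathbf s(\mathbf x)\rangle>0\quad\text{for every biased }\mathbf x.$$
By Lemma 8, $\mathbf y$ must have more than $N/2$ nonzero entries. This holds for every $k<\ell$, so the coreset has size more than $(\ell-1)N/2$. □

### C.5 Proof of Corollary 9

The upper bound is Corollary 5, applied with $\epsilon/4$. Its ratio to the bound in Theorem 6(a) is $O(d\min\{d,\log(1/\epsilon)\})$. This is constant for fixed $d$, and is $O(\log^3(1/\epsilon))$ for $d<\log^2(1/\epsilon)$.

For $d\ge\log^2(1/\epsilon)$, its ratio to the bound in Theorem 6(b) is $O(1+\log(1/\epsilon)/\log d)$. If also $d\ge\epsilon^{-a}$, that bound is $\Omega_a(\ell d/\epsilon^2)$. In the remaining case $\epsilon^{-a}\le d<\log^2(1/\epsilon)$, both $d$ and $1/\epsilon$ are bounded in terms of $a$, and part (a) suffices. □
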